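\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\Partition}{\textsc{Partition}}

\title{\textbf{Why Is Deferring Hard? An Elementary Proof For Linear Classifiers and Rejectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that defers to a human consists of a classifier and a \emph{rejector}, which chooses who answers on each input. Mozannar et al.\ showed that, unless $NP=RP$, one cannot efficiently find a linear classifier and rejector with error $1/2-\epsilon$, even when some linear pair makes no errors. Their proof invokes a theorem of Khot and Saket, which rests on the PCP theorem and parallel repetition. We give a short, self-contained proof by a deterministic reduction from \Partition{}. It uses a Vandermonde determinant, a tensor power, root counting and Cramer's rule. The same argument proves the Khot--Saket theorem itself.
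\end{abstract}

\section{Introduction}

An automated predictor that works alongside a human expert may pass some inputs to the expert. The most basic version of this task is \emph{learning with deferral using halfspaces} (LWD-H), in which both the classifier and the rule for deferring are linear. \citet[Theorem 1]{mozannar2023} proved that LWD-H is hard in a strong sense: on data that some pair fits perfectly, it is intractable to do noticeably better than a coin flip.

\textbf{The Existing Proof.} If the human always answers $0$, the system computes an intersection of two halfspaces. The result then follows from the hardness of weakly learning such intersections \citep{khot2011}. All of the difficulty lies in that theorem. Its proof needs the PCP theorem and parallel repetition to obtain hard instances of Smooth Label Cover, and then a randomized geometric reduction from those instances.

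\textbf{A Direct Proof.} We build a set of points that lies on two hyperplanes if a given \Partition{} instance has a solution. If it has none, every hyperplane transverse to a certain direction $e$ misses almost all of the points. We then replace each point by two oppositely labeled points, very close together along $e$. In the first case the two hyperplanes separate every pair. In the second case a hyperplane separates almost no pairs, and each unseparated pair costs one error.

Section~\ref{sec:setup} defines the problem, Section~\ref{sec:hard} states the results, and Appendix~\ref{apx:proofs} proves them in full. The contributions are:
\begin{itemize}
\setlength\itemsep{0em}
\item \textbf{Elementary Hardness of Deferral:} We prove the theorem of \citet{mozannar2023} using no hardness result other than the NP-completeness of \Partition{}. For deterministic algorithms, $P\ne NP$ suffices.
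\item \textbf{Functions of Several Halfspaces:} At no extra cost, the proof covers any Boolean function of a constant number of halfspaces, as in \citet{khot2011}.
\end{itemize}

\section{Related Work}

Fitting an intersection of two halfspaces exactly is NP-hard by an elementary reduction \citep{blum1988}, which does not give a gap near $1/2$. \citet{khot2011} obtained that gap, and \citet{ghoshal2019} strengthened the result to two-term DNFs over Boolean data. What is new here is the proof. We know of no earlier proof of this gap that avoids the PCP theorem.

The closest work in method is that of \citet{bhattiprolu2025}, who prove without PCPs that sparse vectors in subspaces are hard to approximate. We follow their plan of linearizing quadratic equations, using sparsity to test for rank one, and amplifying by tensoring. Over the reals their gadget is random and is analyzed with Littlewood--Offord estimates. We only need to control vectors on which one linear form is nonzero, so a much simpler gadget works. That gadget is a table with one indicator block per Reed--Solomon evaluation point, constrained through its moments. Such tables appear over finite fields in the 2026 closest-vector reductions of OpenAI and of Song; see the accounts of \citet{hair2026} and \citet{gao2026}. We use real entries and moments of order at most two, and we need none of their reconstruction arguments.

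The remaining devices are standard. Reducing the moment curve modulo a prime to get small integer vectors in general position is an idea of Erd\H{o}s \citep[see][]{roth1951}. Restricting to the solution space of linear constraints is the folding used by \citet{khot2011}. Linear hashing is due to \citet{carter1979}, and combining equations with powers of a parameter appears in \citet{arora1997}. Nearby points with opposite labels are common in reductions for halfspaces \citep{khot2011,bhattacharyya2017}. The constant human is taken from \citet{mozannar2023}.

\section{Learning with Deferral: Problem Setup}\label{sec:setup}

A dataset $S$ is a finite list of triples $(x,y,h)$, where $x$ is a rational feature vector, $y\in\{0,1\}$ is the label and $h\in\{0,1\}$ is the human's answer. A classifier $m$ and a rejector $r$ map features to $\{0,1\}$. The system outputs $m(x)$ when $r(x)=0$ and outputs $h$ when $r(x)=1$. Its \emph{system error} is
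\[
\mathrm{err}_S(m,r)=\frac1{|S|}\sum_{(x,y,h)\in S}\bigl(\bI_{r(x)=0}\,\bI_{m(x)\ne y}+\bI_{r(x)=1}\,\bI_{h\ne y}\bigr).
\]
A \emph{halfspace} is a function $\bI_{w\cdot x>b}$ or $\bI_{w\cdot x\ge b}$. Algorithms read and write rational numbers in binary.

\section{Computational Complexity of Linear Deferral}\label{sec:hard}

The promise on the data is the following. It asks for halfspaces through the origin, while the learner may use arbitrary thresholds.

\begin{assumption}[Realizability]\label{ass:real}
There are $m^*(x)=\bI_{M\cdot x>0}$ and $r^*(x)=\bI_{R\cdot x>0}$ with $\mathrm{err}_S(m^*,r^*)=0$.
\end{assumption}

\textbf{Hardness.} The main result is Theorem 1 of \citet{mozannar2023}.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. Suppose a polynomial-time algorithm, on every dataset satisfying Assumption~\ref{ass:real}, finds halfspaces $m,r$ with system error at most $1/2-\epsilon$. Then $P=NP$. If the algorithm is randomized and succeeds with probability at least $1/2$, then $NP=RP$.
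\end{theorem}

\begin{corollary}\label{cor:pac}
Unless $NP=RP$, realizable LWD-H has no efficient proper PAC learner, even a weak one.
\end{corollary}

\begin{proof}[Proof sketch]
We write linear equations whose unknowns are grouped into blocks. A solution of the \Partition{} instance yields a solution with one nonzero entry per block. If the instance has no solution, almost every block must have at least two nonzero entries. A tensor power raises two to a large constant $D$. Now split each block into two parts at random. One entry always misses one of the parts, whereas $D$ entries almost always meet both. We encode each split block by points for which missing a part means lying on a hyperplane. Doubling the points gives the dataset.
\end{proof}

\textbf{Extensions.} The reduction proves the following gap. Recall that \Partition{} asks, given $s\in\Z^n$, whether some $a\in\{\pm1\}^n$ has $s\cdot a=0$. It is NP-complete \citep{karp1972}.

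\begin{proposition}\label{prop:gap}
Fix $D=2^k$ with $k\ge1$. There is a deterministic polynomial-time map from \Partition{} instances to datasets, with $h=0$ throughout, such that:
\begin{itemize}
\setlength\itemsep{0em}
\item a YES instance gives a dataset satisfying Assumption~\ref{ass:real};
\item a NO instance gives a dataset on which, for every $\ell$, every Boolean function of $\ell$ halfspaces has error at least $\frac12-\frac{3\ell}{2D}$.
\end{itemize}
\end{proposition}

In the YES case the labels equal $m^*(1-r^*)$, an intersection of two halfspaces. So the proposition contains the main theorem of \citet{khot2011}. The noisy version in \citet[Corollary 2]{mozannar2023} also follows, since its promise, that some pair has error at most a small constant, holds for realizable data.

\section{Conclusion}

The hardness of linear deferral, with perfect completeness and error near $1/2$, follows from \Partition{} by linear algebra alone. The proof uses the absence of a margin condition in Theorem~\ref{thm:main}: our oppositely labeled points are exponentially close, though of polynomial bit length. It therefore does not recover the Boolean-data result of \citet{ghoshal2019}. Finding an equally short proof of that result is a natural next step.

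\appendix
\section{Deferred Proofs}\label{apx:proofs}

\subsection{Background and Definitions}

The constant $D=2^k$ is fixed throughout. In each lemma, $d$ and $q$ refer to the objects given to that lemma.

\begin{definition}
A \emph{block system} consists of a vector $u\in\Z^d$ and a list of \emph{blocks}, each a list of $q$ vectors in $\Z^d$. The \emph{weight} of $w\in\R^d$ on a block is the number of its entries $v$ with $w\cdot v\ne0$. The system is
\begin{itemize}
\setlength\itemsep{0em}
\item \emph{complete} if some $w$ has $w\cdot u=1$ and, on every block, the values $w\cdot v$ are a single $1$ and otherwise $0$;
\item \emph{$(K,\eta)$-sound} if every $w$ with $w\cdot u\ne0$ has weight at least $K$ on all but at most an $\eta$ fraction of the blocks.
\end{itemize}
\end{definition}

\subsection{Mapping Partition to Points on Two Hyperplanes}

\begin{lemma}[One versus two]\label{lem:base}
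From a \Partition{} instance $s\in\Z^n$ one can compute in polynomial time a block system that is complete if $s$ is a YES instance and $(2,D^{-2})$-sound if it is a NO instance.
\end{lemma}

\begin{proof}
Find a prime $p$ between $D^2n^2$ and $2D^2n^2$. For $t=1,\dots,p$, define $f_t,g_t\in\{0,\dots,p-1\}^n$ by
\[
f_{t,i}=t^i\bmod p,\qquad g_{t,j}=t^{nj}\bmod p\qquad(0\le i,j<n).
\]
Take real unknowns $\sigma$, $a\in\R^n$, $A\in\R^{n\times n}$, and $z_{t,\alpha,\beta}$ for all $t$ and all integers $|\alpha|,|\beta|\le np$. Impose the homogeneous linear equations
\begin{gather}
s\cdot a=0,\qquad A_{ii}=\sigma\quad\text{for all }i,\label{eq:partition}\\
\sum_{\alpha,\beta}z_{t,\alpha,\beta}\,(1,\ \alpha,\ \beta,\ \alpha\beta)=\bigl(\sigma,\ f_t\cdot a,\ g_t\cdot a,\ f_t^\top Ag_t\bigr)\quad\text{for all }t.\label{eq:moments}
\end{gather}
Gaussian elimination gives an integer matrix $G$ whose columns span the solution space, so the solutions are exactly the vectors $Gw$. Let $u$ be the row of $G$ indexed by $\sigma$, and let block $t$ list the rows indexed by the $z_{t,\alpha,\beta}$. Thus $w\cdot u$ is the value of $\sigma$ in $Gw$, and the values of $w$ on block $t$ are the numbers $z_{t,\alpha,\beta}$.

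\emph{YES case.} Let $a\in\{\pm1\}^n$ satisfy $s\cdot a=0$. Put $\sigma=1$ and $A=aa^\top$. Let $z_{t,\alpha,\beta}$ be $1$ at $(\alpha,\beta)=(f_t\cdot a,\,g_t\cdot a)$ and $0$ elsewhere. This solves the equations, so the system is complete.

\emph{NO case.} Take a solution with $\sigma\ne0$ and scale it so that $\sigma=1$. The values on each block sum to $1$, so a block of weight less than two holds a single $1$. For such a block, \eqref{eq:moments} gives $(f_t\cdot a)(g_t\cdot a)=f_t^\top Ag_t$, that is,
\[
\sum_{i,j}f_{t,i}\,g_{t,j}\,(A_{ij}-a_ia_j)=0.
\]
Suppose this holds for $n^2$ values of $t$. The coefficients $f_{t,i}g_{t,j}$ then form a square integer matrix congruent modulo $p$ to the Vandermonde matrix $(t^{i+nj})$. Its determinant is nonzero modulo $p$, hence nonzero. So $A=aa^\top$, and \eqref{eq:partition} gives $a\in\{\pm1\}^n$ with $s\cdot a=0$, a contradiction. The fraction of blocks of weight less than two is therefore below $n^2/p\le D^{-2}$.
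\end{proof}

The \emph{$k$th power} of a block system has distinguished vector $u^{\otimes k}$. It has one block for each $k$-tuple $(B_1,\dots,B_k)$ of blocks, listing all $v_1\otimes\dots\otimes v_k$ with $v_i\in B_i$.

\begin{lemma}[One versus many]\label{lem:power}
The $k$th power of a complete system is complete. The $k$th power of a $(2,\eta)$-sound system is $(2^k,(2^k-1)\eta)$-sound.
\end{lemma}

\begin{proof}
For completeness use $w^{\otimes k}$. For soundness we induct on $k$, the case $k=1$ being the hypothesis. Let $w\cdot u^{\otimes k}\ne0$, and apply the inductive hypothesis to the linear form $y\mapsto w\cdot(y\otimes u)$. In all but a $(2^{k-1}-1)\eta$ fraction of the blocks $B$ of the $(k-1)$st power, we can fix $2^{k-1}$ entries $y$ with $w\cdot(y\otimes u)\ne0$.

For each such $y$, the form $v\mapsto w\cdot(y\otimes v)$ is nonzero at $u$. It therefore has weight at least two on all but an $\eta$ fraction of the original blocks $B'$. By a union bound over these $y$, the weight of $w$ on the product of $B$ and $B'$ is at least $2^k$ for all but a $2^{k-1}\eta$ fraction of the $B'$. The two exceptional fractions add up to $(2^k-1)\eta$.
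\end{proof}

\begin{lemma}[Two hyperplanes]\label{lem:points}
From a block system one can compute in polynomial time integer vectors $x_1,\dots,x_N$ with first coordinate $1$, and an integer vector $e$ with first coordinate $0$, such that:
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] if the system is complete, there are $w_0,w_1$ with $w_0\cdot e=w_1\cdot e=1$ and $\min(w_0\cdot x_i,\,w_1\cdot x_i)=0$ for all $i$;
\item[(b)] if it is $(D,1/D)$-sound, every $W$ with $W\cdot e\ne0$ is orthogonal to at most $3N/D$ of the $x_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix distinct $c_1,\dots,c_q\in\F_2^L$, where $L=\lceil\log_2q\rceil$. For every block $(v_1,\dots,v_q)$, every $\rho\in\F_2^L$ and every $\lambda\in\{1,\dots,Dq\}$, list the point
\[
x=\Bigl(1,\ \sum_{j:\,\rho\cdot c_j=0}\lambda^jv_j,\ \sum_{j:\,\rho\cdot c_j=1}\lambda^jv_j\Bigr).
\]
Let $e=(0,u,u)$. There are at most $2Dq^2$ points per block, each of polynomial bit length.

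(a) Let $w$ witness completeness, and put $w_0=(0,w,0)$ and $w_1=(0,0,w)$. Then $(w_0\cdot x,\,w_1\cdot x)$ is $(\lambda^j,0)$ or $(0,\lambda^j)$, where $j$ is the position with $w\cdot v_j=1$.

(b) Write $W=(b,w,w')$. Since $W\cdot e=w\cdot u+w'\cdot u\ne0$, we may assume by symmetry that $w\cdot u\ne0$. Choose the block, $\rho$ and $\lambda$ uniformly and independently, and let $J=\{j:w\cdot v_j\ne0\}$. We exclude three events in turn, each of probability at most $1/D$.

First, $|J|\ge D$ except with probability $1/D$, by soundness. Second, when $|J|\ge D$, the differences of the $c_j$ with $j\in J$ span a subspace with at least $D$ elements. So $\rho\cdot c_j$ is constant on $J$ with probability at most $1/D$. Third, when it is not constant, some $j\in J$ has $\rho\cdot c_j=0$. Then $W\cdot x$ is a polynomial in $\lambda$ of degree at most $q$, whose coefficient of $\lambda^j$ is $w\cdot v_j\ne0$. It vanishes with probability at most $q/(Dq)=1/D$.
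\end{proof}

\subsection{Hardness Results for LWD-H}

The last lemma says that points very close to a hyperplane lie exactly on another one.

\begin{lemma}[Rounding]\label{lem:round}
Let $e$ and $x_i$ $(i\in I)$ be vectors in $\Z^d$ with entries at most $H\ge1$ in absolute value, and let $\delta=1/((d+1)!\,H^d)$. Suppose $w\cdot e\ne0$ and $|w\cdot x_i|\le\delta|w\cdot e|$ for all $i\in I$. Then some $W$ has $W\cdot e\ne0$ and $W\cdot x_i=0$ for all $i\in I$.
\end{lemma}

\begin{proof}
Otherwise $e$ lies in the span of the $x_i$. Write $e=\sum\gamma_ix_i$ using at most $d$ linearly independent $x_i$. Cramer's rule, applied to an invertible square submatrix, expresses each $\gamma_i$ as a ratio of integer determinants, so $|\gamma_i|\le d!\,H^d$. Then $|w\cdot e|\le d\cdot d!\,H^d\,\delta\,|w\cdot e|<|w\cdot e|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
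Apply Lemma~\ref{lem:base} and take the $k$th power, which has polynomial size because $k$ is fixed. By Lemma~\ref{lem:power}, it is complete in the YES case and $(D,1/D)$-sound in the NO case. Apply Lemma~\ref{lem:points} to get $e,x_1,\dots,x_N$, and take $\delta$ from Lemma~\ref{lem:round} for these vectors. It has polynomial bit length. The dataset consists of the $2N$ triples
\[
(x_i+\delta e,\ y=1,\ h=0),\qquad(x_i-\delta e,\ y=0,\ h=0).
\]

\emph{YES case.} Take $M=w_0$ and $R=-w_1$ from Lemma~\ref{lem:points}(a). At $x_i+\delta e$ both $w_0$ and $w_1$ are positive, so the system does not defer and predicts $1$. At $x_i-\delta e$ one of them equals $-\delta$. So the classifier says $0$ or the system defers, and since $h=0$ the output is $0$ in either case. The system error is zero.

\emph{NO case.} All data points have first coordinate $1$, so on the data any halfspace has the form $\bI_{w\cdot x>0}$ or $\bI_{w\cdot x\ge0}$. If it takes different values at $x_i+\delta e$ and $x_i-\delta e$, then $w\cdot e\ne0$ and $|w\cdot x_i|\le\delta|w\cdot e|$. By Lemma~\ref{lem:round} and Lemma~\ref{lem:points}(b), this happens for at most $3N/D$ indices $i$. A function of $\ell$ halfspaces is therefore constant on at least $N-3\ell N/D$ of the pairs, and it errs once on each of them. Divide by $2N$.
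\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $D=2^k>3/\epsilon$. Given a \Partition{} instance, build the dataset of Proposition~\ref{prop:gap} and run the algorithm for its polynomial time bound. Accept if it returns a pair with system error at most $1/2-\epsilon$, which we can check directly.

A YES instance is accepted whenever the algorithm succeeds. A NO instance is never accepted: as $h=0$, the system outputs $m(1-r)$, a function of two halfspaces, so its error is at least $1/2-3/D>1/2-\epsilon$. Hence \Partition{} is in $P$, or in $RP$ if the algorithm is randomized.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Run the learner with confidence $3/4$ on the uniform distribution over the dataset, whose population error is $\mathrm{err}_S$. The samples can be drawn in polynomial time by rejection sampling, with total failure probability at most $1/4$. This gives a randomized algorithm as in Theorem~\ref{thm:main}.
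\end{proof}

\end{document}
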